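# SHARP STABILITY WITH RESPECT TO THE BOUNDS IN STATE-CONSTRAINED OPTIMAL CONTROL OF THE STATIONARY NAVIER-STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed optimal control of the stationary Navier-Stokes equations with box constraints on the velocity is studied under perturbations of the bounds. The domain is smooth and of dimension two or three, zero is strictly feasible, and a second order coercivity condition is assumed. If all components are constrained, the optimal Hölder exponent of the solution map is shown to be $1/2$, even for $C^\infty$ data: adding a constant $t$ to one bound can move the optimal velocity in $L^2$ by more than any prescribed $o(\sqrt t)$, along a sequence $t\to0$. If one component is free, the optimal exponent with respect to the $C^s$ norm of the perturbation is $3/(6-s)$ for $0\le s\le3$. Within the class of constant bounds, Lipschitz stability holds.

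## 1. Introduction

We study how the solution of

$$(\mathcal P(\beta))\qquad\begin{cases}\min\ \dfrac12\displaystyle\int_\Omega|y-z_d|^2\,dx+\dfrac\alpha2\int_\Omega|u|^2\,dx\\[2mm] \text{subject to}\quad -\nu\Delta y+(y\cdot\nabla)y+\nabla p=u,\quad \operatorname{div}y=0\quad\text{in }\Omega,\\ \qquad\qquad\quad\ y|_\Gamma=0,\qquad a_i\le y_i\le b_i\ \text{ in }\Omega\ \text{ for } i\in I\end{cases}$$

depends on the bounds $\beta=(a_i,b_i)_{i\in I}$. Here $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain with $C^\infty$ boundary $\Gamma$, $\nu,\alpha>0$, $z_d\in\mathbf L^2(\Omega)$, and $\emptyset\ne I\subset\{1,\dots,d\}$. The bounds are called *admissible* if they are continuous and $a_i<0<b_i$ on $\overline\Omega$.

De los Reyes and Griesse [6, Theorem 5.5] proved that, under a Slater condition and a coercivity condition (AC), local solutions are Lipschitz functions of $(\nu,\alpha,z_d)$. They mention that their analysis covers further perturbations, which they do not specify. The bounds are the natural next candidate, since they change whenever a constraint is relaxed by a tolerance. We show that the Lipschitz estimate does not extend to them, and we determine what replaces it.

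Lipschitz stability was proved in [11] for control-constrained flows and in [8] for scalar elliptic problems with state constraints. For a scalar equation with distributed control, an $H^2$ perturbation of the bounds can be absorbed by shifting the state, and Lipschitz stability persists (Remark 3.3). For a flow the shift must be solenoidal, and active constraints can obstruct the flux that it has to carry. This obstruction is the source of our examples.

Upper estimates with exponent $1/2$ for moving convex sets are classical [1, 2]. The scaling argument that we use for them is standard for gradient constraints [10]. It is also known that Lipschitz stability can fail in nonlinear programs with non-unique multipliers [9] and in semi-infinite programs [2]. These results do not decide whether it fails for $(\mathcal P(\beta))$, and I know of no earlier lower bound for this problem. Our flux estimates are in the spirit of the continuous max-flow min-cut theory [12]. We eliminate the control to obtain a fourth order variational inequality, as is common in the scalar case [4]. One proof passes through interior $H^3$ regularity of the state, whose scalar counterparts are in [5, 7].

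Let $y(\beta)$ be the local optimal state near a reference solution that satisfies (AC). We obtain the following results.

- (*i*) The map $\beta\mapsto y(\beta)\in\mathbf H^2(\Omega)$ is Hölder continuous with exponent $1/2$ for the maximum norm. If $|I|<d$, it has exponent $3/(6-s)$ for the $C^s$ norm, $0\le s\le3$ (Theorem 3.2). Its restriction to constant bounds is Lipschitz (Theorem 3.4).
- (*ii*) For $|I|<d$, the exponent $3/(6-s)$ is attained (Theorem 5.1).
- (*iii*) For $|I|=d$, the exponent $1/2$ cannot be improved, even if all data are $C^\infty$, the perturbation is constant, and only the $\mathbf L^2$ norm of the velocity is measured (Theorem 5.2). This is the main result.
- (*iv*) For $|I|=d$, constant reference bounds and a fixed smooth direction of perturbation, $1/2$ is still optimal among continuous $z_d$, and Lipschitz stability fails for some $C^\infty$ target (Theorem 5.3).

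The examples exist for every $\Omega$, $\nu$ and $\alpha$. They concern unique global solutions and satisfy the hypotheses of [6, Theorem 5.5].

Section 2 introduces the reduced problem and Section 3 proves the upper estimates. Section 4 constructs problems with a prescribed solution and multiplier, which are used for the lower bounds in Section 5.

## 2. The Reduced Problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, $f^\pm=\max(\pm f,0)$, $x=(x_1,x')$ and $Q_s=(-s,s)^d$. Test functions are denoted by $\mathcal D$, and $c$ is a generic positive constant. We set $\operatorname{rot}\psi=\partial_2\psi\,e_1-\partial_1\psi\,e_2$. For $d=2$, third components and factors depending on $x_3$ are to be omitted.

Let $\mathcal W$ be the space of solenoidal fields in $\mathbf H^2(\Omega)\cap\mathbf H^1_0(\Omega)$. It embeds compactly into $\mathbf H^1(\Omega)$ and $\mathbf C(\overline\Omega)$. Let $H$ be the $\mathbf L^2$ closure of the solenoidal test fields and $P$ the orthogonal projector onto $H$. The Stokes operator $A=-P\Delta:\mathcal W\to H$ is an isomorphism, and $A^{-1}P$ maps $\mathbf H^m$ boundedly into $\mathbf H^{m+2}$ [13, Ch. I, §2]. Mollification shows that

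$$\Delta w\in H\quad\text{if } w\in\mathcal W\text{ has compact support in }\Omega. \tag{2.1}$$

The Sobolev inequalities give

$$\|(v\cdot\nabla)w\|+\|(w\cdot\nabla)v\|\le c\,\|v\|_{\mathbf H^1}\|w\|_{\mathbf H^2}. \tag{2.2}$$

Put $R(y)=-\nu\Delta y+(y\cdot\nabla)y$. The control of least norm that produces $y\in\mathcal W$ is $U(y)=PR(y)$. Hence $(\mathcal P(\beta))$ amounts to minimizing the continuous polynomial

$$F(y)=\tfrac12\|y-z_d\|^2+\tfrac\alpha2\|U(y)\|^2$$

over $C(\beta)=\{y\in\mathcal W: a_i\le y_i\le b_i,\ i\in I\}$. Local minimizers satisfy

$$y\in C(\beta),\qquad F'(y)(v-y)\ge0\quad\text{for all }v\in C(\beta). \tag{2.3}$$

The second derivative is

$$F''(y)[v,w]=(v,w)+\alpha\big(U'(y)v,U'(y)w\big)+\alpha\big(U(y),(v\cdot\nabla)w+(w\cdot\nabla)v\big). \tag{2.4}$$

Let $y_0$ solve (2.3) for admissible bounds $\beta_0$. In this section and the next we assume:

**Condition (AC).** *There is $\kappa>0$ with $F''(y_0)[h,h]\ge2\kappa\|h\|_{\mathcal W}^2$ for all $h\in\mathcal W$.*

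This is the condition of the same name in [6], because the adjoint state is $\alpha U(y_0)$ and $C(\beta_0)$ is a neighborhood of zero in $\mathcal W$. It provides a closed ball $B$ around $y_0$ such that, for $y,y'\in B$,

$$\big(F'(y')-F'(y)\big)(y'-y)\ge\kappa\|y'-y\|^2_{\mathcal W},\qquad\|F'(y')-F'(y)\|_{\mathcal W'}\le c\|y'-y\|_{\mathcal W}. \tag{2.5}$$

We say that $v$ *violates $\beta$ by at most $\eta$* if $a_i-\eta\le v_i\le b_i+\eta$ for $i\in I$. Let $m(\beta)>0$ be the minimum of all $|a_i|$ and $b_i$ over $\overline\Omega$.

**Lemma 2.1.** *If $y\in B$ solves (2.3) and $v\in\mathcal W$ violates $\beta$ by at most $\eta$, then $F'(y)(v-y)\ge-c\,\eta/m(\beta)$.*

*Proof.* The field $v/(1+\eta/m(\beta))$ belongs to $C(\beta)$. Inserting it in (2.3) gives $F'(y)(v-y)\ge\eta\,F'(y)y/m(\beta)$. □

**Proposition 2.2.** *If $\|\beta-\beta_0\|_\infty$ is small, then (2.3) has exactly one solution $y(\beta)$ in $B$. It minimizes $F$ on $B\cap C(\beta)$ and tends to $y_0$ as $\beta\to\beta_0$.*

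*Proof.* Let $\eta=\|\beta-\beta_0\|_\infty$. The set $B\cap C(\beta)$ contains $y_0/(1+\eta/m(\beta))$. So $F$, which is convex on $B$, has a minimizer $y$ on this set, and $F(y)\le F(y_0)+c\eta$. By (2.5) and Lemma 2.1,
$$F(y)\ge F(y_0)-c\eta+\tfrac\kappa2\|y-y_0\|_{\mathcal W}^2 .$$
Thus $y\to y_0$ as $\eta\to0$. For small $\eta$ it is interior to $B$ and solves (2.3). Uniqueness follows from (2.5). □

## 3. Stability Estimates

In this section $\beta$ and $\beta'$ lie in a sufficiently small neighborhood of $\beta_0$ for the maximum norm, and $y=y(\beta)$, $y'=y(\beta')$. Since $U$ is Lipschitz on $B$, each estimate also holds for the controls and adjoint states in $\mathbf L^2(\Omega)$.

**Lemma 3.1.** *Let $k\in\mathcal W$. If $y+k$ violates $\beta'$ by at most $\eta$, and $y'-k$ violates $\beta$ by at most $\eta$, then*
$$\|y'-y\|_{\mathcal W}\le c\,\big(\|k\|_{\mathcal W}+\sqrt\eta\,\big).$$
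*The constant depends on the bounds only through a lower bound for $m(\beta)$ and $m(\beta')$.*

*Proof.* Apply Lemma 2.1 to both solutions and add. This gives $(F'(y')-F'(y))(y'-y-k)\le c\eta$. Now use (2.5) and Young's inequality. □

**Theorem 3.2.** *Let $\beta_0$ be admissible and let* (AC) *hold.*

(a) *For every $I$ we have $\|y'-y\|_{\mathcal W}\le c\|\beta'-\beta\|_\infty^{1/2}$. For each fixed continuous direction $\delta$, we have $\|y(\beta_0+t\delta)-y_0\|_{\mathcal W}=o(\sqrt t)$ as $t\downarrow0$.*

(b) *If $|I|<d$, $0\le s\le3$ and $\beta'-\beta$ belongs to the Hölder space $C^s(\overline\Omega)$, then*
$$\|y'-y\|_{\mathcal W}\le c\,\|\beta'-\beta\|_{C^s}^{3/(6-s)}.$$

*Proof.* (a) The first claim is Lemma 3.1 with $k=0$. For the second, put $y_t=y(\beta_0+t\delta)$ and $V(t)=F(y_t)$. The function $V$ is finite and convex near $0$, so it has a finite right derivative there. Since $(y_0+y_t)/2\in B\cap C(\beta_0+t\delta/2)$, strong convexity yields
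$$\tfrac\kappa4\|y_t-y_0\|^2_{\mathcal W}\le V(0)+V(t)-2V(t/2)=o(t).$$

(b) We may assume that $\tau=\|\beta'-\beta\|_{C^s}$ is positive and small. Put $\rho=\tau^{1/(6-s)}$. Extend $\beta'-\beta$ to $\mathbb R^d$ and mollify it at scale $\rho$, using a kernel whose first and second moments vanish. The result $\delta=(\delta_i^a,\delta_i^b)$ satisfies
$$\|\beta'-\beta-\delta\|_\infty\le c\tau\rho^s=c\rho^6,\qquad\|\delta\|_{C^3}\le c\tau\rho^{s-3}=c\rho^3 .$$

For each $i\in I$, the lower and upper active sets of $y_0$ are disjoint compact subsets of $\Omega$. Choose $\zeta_i^a,\zeta_i^b\in\mathcal D(\Omega)$ with disjoint supports, equal to one on open neighborhoods $O_i^a,O_i^b$ of these sets. Let $\chi\in\mathcal D(\Omega)$ equal one on all these neighborhoods. Fix $n\notin I$ and define
$$\psi_i=\chi\int_{-\infty}^{x_n}(\zeta_i^a\delta_i^a+\zeta_i^b\delta_i^b)\,dx_n,\qquad k=\sum_{i\in I}(\partial_n\psi_i\,e_i-\partial_i\psi_i\,e_n).$$
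Then $k\in\mathcal W$ and $\|k\|_{\mathcal W}\le c\rho^3$. Moreover, $k_i=\delta_i^a$ on $O_i^a$ and $k_i=\delta_i^b$ on $O_i^b$. Outside these sets the corresponding constraints are inactive with a uniform margin. Hence Lemma 3.1 applies with $\eta=c\rho^6$. □

**Remark 3.3.** If the state equation is the Poisson equation, one can take $k=\zeta^a(a'-a)+\zeta^b(b'-b)$ and $\eta=0$. This gives Lipschitz stability for the $H^2$ norm of the perturbation. The third derivative in (b) is needed to restore $\operatorname{div}k=0$.

If no component is free, constant bounds can still be treated by a change of variables.

**Theorem 3.4.** *Let $\beta_0$ be admissible and let* (AC) *hold. If $\beta_0,\beta,\beta'$ are constant, then $\|y'-y\|_{\mathcal W}\le c|\beta'-\beta|$ for every $I$.*

*Proof.* Choose a diagonal matrix $L$ and a vector $q$ such that $v\mapsto Lv+q$ maps the box of $\beta$ onto that of $\beta'$ and fixes the free components. Let $K\subset\Omega$ be a compact neighborhood of the active sets of $y_0$, and let $\chi\in\mathcal D(\Omega)$ equal one near $K$. Let $\xi\in\mathbb R^d$, and assume that $\tau=|\beta'-\beta|+|\xi|$ is small. Then $\Phi(x)=x+\chi(x)(Lx-x+\xi)$ is a diffeomorphism of $\Omega$. Define
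$$(Sv)\circ\Phi=\frac{\det L}{\det D\Phi}\,D\Phi\,v,\qquad k_i=\frac1{d-1}\sum_j\partial_j\big(\chi\,(q_ix_j-q_jx_i)\big),\qquad Tv=Sv+k .$$
The operator $S$ is a multiple of the Piola transform, so it is an automorphism of $\mathcal W$. The field $k$ is solenoidal, equals $q$ near $K$, and satisfies $\|k\|_{\mathcal W}\le c\tau$. On $K$ we have $(Tv)\circ\Phi=Lv+q$, and outside $K$ the constraints have a uniform margin. Therefore $Ty\in C(\beta')$ and $T^{-1}y'\in C(\beta)$. Also $T^{-1}y'\in B$, because $S^{-1}$ is uniformly bounded and $T^{-1}y_0\to y_0$ as $\tau\to0$.

We claim that, for $v$ in bounded subsets of $\mathcal W$,
$$|F'(Sv)Sw-F'(v)w|\le c\tau\|w\|_{\mathcal W}. \tag{3.1}$$
With $P^\perp=\mathrm{id}-P$, write
$$F'(v)w=(v-z_d,w)+\alpha\big(R(v),R'(v)w\big)-\alpha\big(P^\perp R(v),P^\perp R'(v)w\big).$$
For the first term, use $\|Sw-w\|_{\mathbf H^1}\le c\tau\|w\|_{\mathcal W}$. For the second, substitute $\Phi(x)$ for $x$. This changes the coefficients of the integrand by $O(\tau)$ and involves no derivatives of $v,w$ beyond the second. In the third term, the convective parts are controlled by the same $\mathbf H^1$ estimate and (2.2). For the viscous parts, $Sw-(\det L)w$ has compact support, so (2.1) gives $P^\perp\Delta Sw=(\det L)P^\perp\Delta w$. This proves (3.1).

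Take $v=T^{-1}y'$ and $w=y-v$. The two variational inequalities give $F'(y)w\le0$ and $F'(Sv+k)Sw\ge0$. By (3.1) and (2.5), $\kappa\|w\|_{\mathcal W}^2\le c\tau\|w\|_{\mathcal W}$. Hence
$$\|Ty-y'\|_{\mathcal W}\le c\tau. \tag{3.2}$$

For $\beta'=\beta$, estimate (3.2) bounds the difference quotients of $y$ in $\mathbf H^2(\operatorname{int}K)$. Applying this with a larger compact set, we find that $y$ is bounded in $\mathbf H^3$ on a neighborhood of $\operatorname{supp}\chi$, uniformly in $\beta$. Consequently $\|Ty-y\|_{\mathcal W}\le c\tau$, and (3.2) with $\xi=0$ completes the proof. □

## 4. Construction of Reference Problems

We first recall a solenoidal cutoff. On a bounded Lipschitz domain there is a linear operator $\mathcal B$ with $\operatorname{div}\mathcal Bf=f$ that maps the mean-free functions of $H_0^m$ boundedly into $\mathbf H_0^{m+1}$, for every $m\ge0$. This is the Bogovskii operator; see [3].

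Let $D'\Subset D\Subset\Omega$ be open boxes, and let $\zeta\in\mathcal D(D)$ be nonnegative and equal to one near $\overline{D'}$. Using $\mathcal B$ on $D\setminus\overline{D'}$, we set $Ev=\zeta v-\mathcal B(\nabla\zeta\cdot v)$ for solenoidal $v\in\mathbf H^2(D)$. Then $Ev\in\mathcal W$, $Ev=v$ on $D'$, $Ev=0$ outside $D$, and
$$\|Ev-\zeta v\|_{\mathbf H^{m+1}}\le c_m\|v\|_{\mathbf H^m(D)}. \tag{4.1}$$

We call a target $z_d$ *regular* if the following holds. For all admissible $\beta$, problem $(\mathcal P(\beta))$ has a unique global solution $(y(\beta),u(\beta))$, condition (AC) holds there, and $u(\beta)$ lies in the open ball $U_{\rm ad}$ of [6] on which the state equation is uniquely solvable. In addition, $\|u(\beta)-u(\beta')\|$ and $\|y(\beta)-y(\beta')\|_{\mathcal W}$ are uniformly comparable. The Slater condition of [6] then holds too, since $ty(\beta)$ is strictly feasible for $0\le t<1$.

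Let $Y$ be a solenoidal test field with support in $Q_\Lambda$, $\Lambda\ge4$. Translating and dilating $x$, and rescaling $u$ accordingly, only changes $\nu$ and $\alpha$. We may therefore assume that $\overline Q_{\Lambda+1}\subset\Omega$.

**Lemma 4.1.** *For all small $\varepsilon>0$ there are $y_0\in\mathcal W\cap\mathbf C^\infty(\overline\Omega)$ and $z_*\in\mathbf C^\infty(\overline\Omega)$ with the following properties.*

(a) *$y_0=\varepsilon Y$ on $Q_\Lambda$, $\|y_0-\varepsilon Y\|_\infty\le c\varepsilon^2$, and $\|y_0\|_\infty\le1/2$.*

(b) *If $\|\mu\|\le\varepsilon$, then $z_d=z_*+\mu$ is regular and $F'(y_0)=-\mu$. The field $y_0$ and all global optimal states lie in one ball on which (2.5) holds.*

(c) *Suppose also that $\beta_0$ is admissible, $y_0\in C(\beta_0)$, and $(\mu,v-y_0)\le0$ for all $v\in C(\beta_0)$. Then $y(\beta_0)=y_0$. If $\beta$ is admissible, $h=y(\beta)-y_0$ and $y_0+k\in C(\beta)$, then*
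$$(\mu,k-h)\le c\,\|h\|_{\mathcal W}\|k\|_{\mathcal W}. \tag{4.2}$$

*Proof.* Let $E$ be the cutoff for $Q_\Lambda\Subset Q_{\Lambda+1}$, and put $w(y)=-(\nu A)^{-1}P(y\cdot\nabla)y$. By (2.2) and the contraction principle, the equation
$$y_0=\varepsilon Y+w(y_0)-Ew(y_0)$$
has a solution of size $O(\varepsilon)$ in $\mathcal W$. It satisfies (a). For $m\ge2$, the map $w$ takes $\mathbf H^m$ into $\mathbf H^{m+1}$. Together with (4.1), this gives $\|y_0\|_{\mathbf H^m}\le c_m\varepsilon$ for all $m$.

By (2.1), the control $u_0=U(y_0)=-\nu\Delta(\varepsilon Y-Ew(y_0))$ has compact support. Integration by parts yields $F'(y_0)=z_*-z_d$, where
$$z_*=y_0+\alpha\big(-\nu\Delta u_0-(y_0\cdot\nabla)u_0+(\nabla y_0)^Tu_0\big),\qquad\|z_*\|\le c\varepsilon .$$

The form $F''$ does not depend on $z_d$, and $U(0)=0$, $U'(0)=\nu A$. So there is a fixed ball around zero on which $F''$ is uniformly coercive and $U$ is bi-Lipschitz. Global solutions exist because zero is feasible [6, Theorem 3.3], and comparison with zero gives $\alpha\|u\|^2\le\|z_d\|^2\le c\varepsilon^2$. Every solution of the state equation satisfies $\|y\|_{\mathcal W}\le c(\|u\|+\|u\|^3)$ by [6, (2.8)]. Hence, for small $\varepsilon$, all global optimal states lie in that ball, where (2.3) has at most one solution. This proves (b) and the first claim of (c).

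Finally, (2.3) gives $(\mu,k-h)\le(F'(y_0+h)-F'(y_0))(k-h)$, and (4.2) follows from (2.5). □

From now on $\theta\in\mathcal D(-2,2)$ is even, equal to one on $[-1,1]$, and nonincreasing on $[0,\infty)$. The next lemma lets us work with constant reference bounds.

**Lemma 4.2.** *There is a solenoidal test field $Y$ with $Y_i\le1$ on $\mathbb R^d$ and $Y_i=1$ on $Q_4$ for all $i$.*

*Proof.* Write $(1,\dots,1)=p+q$ with non-parallel vectors whose entries lie in $(0,1)$. Take orthonormal coordinates $\xi$ with first axis along $p$. Choose a test function $\psi(\xi')$ with $\partial_{\xi_2}\psi\le1$, and with equality for $|\xi'|\le7$. Put
$$Y^p=|p|\operatorname{rot}_\xi\big(\theta(\xi_1/L)\psi(\xi')\big)=\theta(\xi_1/L)\,\partial_{\xi_2}\psi\;p+O(1/L).$$
The remainder vanishes for $|\xi_1|\le L$. Define $Y^q$ in the same way, and let $Y=Y^p+Y^q$.

The two supports lie in fixed cylinders with bounded intersection. For large $L$, both remainders vanish on that intersection. There $Y_i\le p_i+q_i=1$, with equality on $Q_4$. Elsewhere $Y_i\le\max(p_i,q_i)+O(1/L)\le1$. □

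For this $Y$ and small $\varepsilon$, Lemma 4.1(a) shows that $y_0$ satisfies the constant bounds
$$a_i=-1,\qquad b_i=\varepsilon, \tag{4.3}$$
and that all upper bounds are active on $Q_4$.

## 5. Sharpness of the Estimates

All targets below are regular, so the lower bounds also hold for the optimal controls in $\mathbf L^2(\Omega)$.

### 5.1. A Free Component.

**Theorem 5.1.** *Let $|I|<d$. There are a regular $z_d\in\mathbf C^\infty(\overline\Omega)$, constant admissible bounds $\beta_0$, and smooth bounds $\beta_N\ne\beta_0$ converging to $\beta_0$ in $C^3$, such that for each $s\in[0,3]$ and all large $N$*
$$\|y(\beta_N)-y(\beta_0)\|_{\mathcal W}\ge c\,\|\beta_N-\beta_0\|_{C^s}^{3/(6-s)} .$$

*Proof.* We may assume that $1\in I$ and $2\notin I$. Use the bounds (4.3) and $\mu=\sigma\prod_i\theta(x_i)\,e_1$ with a small $\sigma>0$. Choose $\psi\in\mathcal D(Q_1)$ such that $g=\partial_2\psi$ is nonzero and $|g|\le1$. Let
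$$k=N^{-6}\operatorname{rot}\big(\sin(Nx_1)\psi\big).$$
Define $\beta_N$ by adding $k_1=N^{-6}\sin(Nx_1)g$ to $b_1$. For large $N$ we have $y_0+k\in C(\beta_N)$, $\|k\|_{\mathcal W}\le cN^{-3}$ and $\|\beta_N-\beta_0\|_{C^s}\le cN^{s-6}$.

Let $h=y(\beta_N)-y_0$. It is orthogonal to $\nabla(g\cos Nx_1)$. This fact and two integrations by parts in $x_1$ give
$$\Big|\int g\sin(Nx_1)\,h_1\Big|=\frac1N\Big|\int\cos(Nx_1)\,\nabla g\cdot h\Big|\le cN^{-3}\|h\|_{\mathcal W}.$$
Since $k_1-h_1\ge0$ on $Q_4$,
$$(\mu,k-h)\ge\sigma\int g\sin(Nx_1)(k_1-h_1)\ge c_1N^{-6}-cN^{-3}\|h\|_{\mathcal W}$$
with $c_1>0$. Now (4.2) yields $\|h\|_{\mathcal W}\ge cN^{-3}$. □

In particular, the Lipschitz estimate of Remark 3.3 fails for flows, even with a single constrained component.

### 5.2. A Constant Shift of One Bound.

**Theorem 5.2.** *Let $|I|=d$. There is a regular $z_d\in\mathbf C^\infty(\overline\Omega)$ with the following property. For every positive function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$, there are admissible bounds $\beta_0$ of class $C^\infty(\overline\Omega)$ such that*
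$$\limsup_{t\downarrow0}\frac{\|y(\beta_t)-y(\beta_0)\|_{\mathbf L^2}}{\omega(t)\sqrt t}=\infty,$$
*where $\beta_t$ is obtained from $\beta_0$ by replacing $b_1$ with $b_1+t$.*

Thus both statements of Theorem 3.2(a) are optimal.

The construction encloses a region by active constraints, with one wall corrugated at amplitude $r$. Raising $b_1$ draws a flux of order $t$ out of the region. This flux can be replaced without first order cost only by a nearly tangential motion of size $t/r$ along the corrugated wall, and that motion remains profitable up to $t\sim r^2$. We use a sequence of such regions with rapidly decreasing amplitudes.

*Proof. Step 1: the data.* Apply Lemma 4.1 to a solenoidal test field that equals $(x_1,\,5-x_2,\,1)$ on $Q_4$. Such a field is provided by the cutoff of Section 4. Fix $\phi\in\mathcal D(-\frac12,\frac12)$ with $\int(\phi')^2=1$.

For $j\ge1$ let $\ell=\ell_j=2^{-j-4}$. In all formulas that belong to the index $j$, we measure $x_2$ from the level $2^{-j}$. With this convention, put
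$$D_j=(-4,4)\times(-4\ell,4\ell)^{d-1},\quad D_j'=(-3,3)\times(-3\ell,3\ell)^{d-1},\quad Z_j=[-2,2]\times[-2\ell,2\ell]^{d-1}.$$
Each cell $D_j$ lies in $Q_4$ and has positive distance from the union of the others. Define
$$K_0^j=Z_j\cap\{x_1\le-1\},\qquad K_1^j=Z_j\cap\{x_1\ge1\},$$
$$K_2^j=Z_j\cap\{|x_2|\le\ell/4\ \text{ or }\ x_2\ge\ell\},\qquad K_3^j=Z_j .$$
Let $G_i\ge0$ be a smooth function on $\mathbb R^d$ whose zero set is the closure of $\bigcup_jK_i^j$. On the zero set of $G_0$ we have $y_{0,1}<0$. For $i\ge1$, on the zero set of $G_i$ we have $y_{0,i}>0$. After multiplying the $G_i$ by a large constant, we therefore have $y_{0,1}-G_0<0<y_{0,i}+G_i$ on $\overline\Omega$.

Choose $0\le\chi_j\in\mathcal D(D_j'\cap\{|x_2|<\ell\})$ equal to one near $Z_j\cap\{|x_2|\le\ell/4\}$. Given numbers $r_j\in(0,1]$, define $\beta_0$ by
$$a_1=y_{0,1}-G_0,\qquad a_2=a_3=-1,\qquad b_1=y_{0,1}+G_1,\qquad b_3=y_{0,3}+G_3,$$
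$$b_2=y_{0,2}+G_2+\sum_j\sigma_j\chi_j\,\big(x_2-r_j\phi'(x_1)\big)^2 .$$
The multiplier is $\mu=\sum_j\sigma_j\mu^j$, where
$$\Theta_j=\theta(x_1)\theta(x_2/\ell)\theta(x_3/\ell),\qquad\mu^j=\big(-\partial_1\Theta_j,\ (\partial_2\Theta_j)^-,\ (\partial_3\Theta_j)^-\big).$$
Each $\mu^j$ is smooth, since $\theta'$ vanishes near zero. We fix $\sigma_j\in(0,1/j)$ so small that $\|\mu\|\le\varepsilon$ and both series converge in every $C^m$, for all choices of $(r_j)$.

A component of $\mu$ is positive only where its upper bound is active, and negative only where its lower bound is active. Hence Lemma 4.1 gives $y(\beta_0)=y_0$ for $z_d=z_*+\mu$. The target does not depend on $(r_j)$, and $m(\beta_0)$ is bounded below independently of $(r_j)$.

In Steps 2–4 we fix $j$ and mostly drop it from the notation. We let $r=r_j$ be small and put
$$t=\sigma r^2,\qquad h=y(\beta_t)-y_0 .$$
Constants and smallness thresholds may depend on $j$, but not on the sequence $(r_i)$. Lemma 3.1, applied on the ball of Lemma 4.1(b), gives
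$$\|h\|_{\mathcal W}\le cr. \tag{5.1}$$

*Step 2: a flux inequality.* Assume $r|\phi'|\le\ell/4$, and let $\Sigma=Z\cap\{x_2=r\phi'(x_1)\}$. Feasibility of $y_0+h$ implies
$$h_1\ge0\text{ on }K_0,\qquad h_1\le t\text{ on }K_1,\qquad h_2\le0\text{ on }\Sigma,\qquad h_3\le0\text{ on }Z.$$
Let $Z_+$ and $Z_-$ be the parts of $Z$ above and below $\Sigma$. On $Z_+$ we have $\mu^j+\nabla\Theta=(\partial_3\Theta)^+e_3$. Since $\operatorname{div}h=0$,
$$\int_{Z_+}\mu^j\cdot h\le-\int_{Z_+}\operatorname{div}(\Theta h)=\int_\Sigma\Theta\,(h_2-r\phi''h_1)\,dx_1dx_3\le cr\|h\|_\infty .$$
On $Z_-$ we have $\mu_2^j=0$, so $\mu^j\cdot h\le t(\partial_1\Theta)^-$. Also, $\Sigma$ lies in $\{x_2=0\}$ wherever $\partial_1\Theta\ne0$. Put $m_2=\int_{-\infty}^0\theta(s/\ell)\,ds$ and $m_3=\int_{\mathbb R}\theta(s/\ell)\,ds$, with $m_3=1$ if $d=2$. We obtain
$$(\mu^j,h)\le t\,m_2m_3+cr\|h\|_\infty. \tag{5.2}$$

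*Step 3: a competitor.* Choose functions, independent of $r$, as follows:

- $f_0\in\mathcal D(-\ell,\ell)$ with $f_0(s)=s$ for $|s|\le\ell/2$;
- $f_1\in\mathcal D(-1,3)$ with $0\le f_1\le1$ and $f_1(s)=\int_{-\infty}^s(\phi')^2$ for $s\le5/2$;
- $f_2\in\mathcal D(-3\ell,\ell)$ with $|f_2|\le1$, $f_2'\le1$ and $f_2(s)=s-\ell/2$ on $[-2\ell,0]$;
- $f_3\in\mathcal D(-3\ell,3\ell)$ with $0\le f_3\le1$ and $f_3=1$ on $[-2\ell,2\ell]$.

Define the solenoidal field
$$k=\sigma\operatorname{rot}\Big[\big(2r\,\phi(x_1)f_0(x_2)+r^2f_1(x_1)f_2(x_2)\big)f_3(x_3)\Big].$$
It is supported in $D'$, and $k/r$ converges in $\mathcal W$ as $r\to0$.

We check that $y_0+k\in C(\beta_t)$ for small $r$. We have $k_3=0$. For $x_1\le-\frac12$ we have $k_1=0$, and for $x_1\ge\frac12$ we have $k_1=tf_1f_2'f_3\le t$. The component $k_2$ vanishes near $\{x_2\ge\ell\}$. For $|x_1|<\frac52$ and $|x_2|<\ell/2$,
$$k_2=\sigma f_3\big(-2r\phi'x_2-r^2(\phi')^2f_2\big)\le\sigma\,(x_2-r\phi')^2 .$$
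Thus the constraint associated with $G_i$ holds on a neighborhood of $K_i$ that does not depend on $r$. On the rest of $\overline D$, the function $G_i$ has a positive lower bound, while $\|k\|_\infty\le cr$. The bounds $a_2,a_3$ have margin at least $1/2$. This proves feasibility.

Only $K_1$ contributes to $(\mu^j,k)$, and only through the first component. Therefore
$$(\mu^j,k)=t\,m_3\int f_2'(s)\,\theta(s/\ell)\,ds=t\,m_3\,(m_2+\ell/2).$$
Together with (5.2), this gives
$$(\mu^j,k-h)\ge\tfrac12m_3\ell\,\sigma r^2-cr\|h\|_\infty. \tag{5.3}$$

*Step 4: localization.* Let $E$ be the cutoff for $D'\Subset D$, with cutoff function $\zeta$. The field $y_0+h+k-Eh$ equals $y_0+k$ on $D'$ and $y(\beta_t)$ outside $D$. On $\overline D\setminus D'$ it differs from $y_0$ by $O(r)$, and all constraints have a positive margin there. So it belongs to $C(\beta_t)$ for small $r$. Inserting it in (2.3) and using $F'(y_0)=-\mu$, we get
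$$\sigma(\mu^j,k-h)\le\big(F'(y_0+h)-F'(y_0)\big)(k-Eh).$$
Put $\bar h=h/r$. Dividing by $r^2$ and using (5.1) and (5.3), we arrive at
$$\tfrac12m_3\ell\sigma^2\le c\|\bar h\|_\infty+F''(y_0)[\bar h,k/r]-F''(y_0)[\bar h,E\bar h]+cr. \tag{5.4}$$

We claim that there are $c_j,\bar r_j>0$ such that
$$\|h\|\ge c_jr_j\quad\text{whenever }r_j\le\bar r_j,\text{ for all values of the other }r_i. \tag{5.5}$$
Otherwise there is a sequence of choices with $r\to0$ and $\|\bar h\|\to0$. By (5.1), $\bar h$ then tends to zero weakly in $\mathcal W$, hence strongly in $\mathbf H^1$ and uniformly. Since $k/r$ converges strongly, the first two terms on the right of (5.4) tend to zero. The field $E\bar h$ is bounded in $\mathcal W$ and tends to zero in $\mathbf H^1$. Using (2.4), (2.2), (2.1) and (4.1) in turn,
$$F''(y_0)[\bar h,E\bar h]=\alpha\nu^2(\Delta\bar h,\Delta E\bar h)+o(1)=\alpha\nu^2\int\zeta|\Delta\bar h|^2+o(1).$$
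Thus the upper limit of the right side of (5.4) is at most zero. This contradiction proves (5.5).

*Step 5: conclusion.* For each $j$, choose $r_j\le\min(1,\bar r_j)$ so small that $t_j=\sigma_jr_j^2$ satisfies $\omega(t_j)\le c_j/j$. Then $t_j\to0$ and $r_j\ge\sqrt{t_j}$. By (5.5), $\|y(\beta_{t_j})-y_0\|\ge j\,\omega(t_j)\sqrt{t_j}$. □

### 5.3. Constant Reference Bounds.

By Theorem 3.4, such an example cannot have both constant reference bounds and a constant perturbation. We now keep the reference bounds constant and let the perturbation vary in space.

**Theorem 5.3.** *Let $|I|=d$. There are constant admissible bounds $\beta_0=(a,b)$ and a test field $\delta\ge0$ such that the following holds for $\beta_t=(a,b+t\delta)$.*

(a) *For some regular $z_d\in\mathbf C^\infty(\overline\Omega)$ and all small $t>0$,*
$$\|y(\beta_t)-y(\beta_0)\|_{\mathcal W}\ge c\,t^{(d+7)/(2d+10)} .$$

(b) *For every $\omega$ as in Theorem 5.2 there is a regular $z_d\in\mathbf C(\overline\Omega)$ with*
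$$\limsup_{t\downarrow0}\frac{\|y(\beta_t)-y(\beta_0)\|_{\mathcal W}}{\omega(t)\sqrt t}=\infty .$$

*Proof.* Use the bounds (4.3), and put $\Theta=\prod_i\theta(x_i)$ and $n=(d+3)/2$. Let $M\ge0$ be continuous and nondecreasing on $[0,\infty)$. We take $\mu=\sigma\hat\mu$ with a small $\sigma>0$, where
$$\hat\mu_1=M(|x'|)(\partial_1\Theta)^-,\qquad\hat\mu_i=(\partial_i\Theta)^-\quad(i\ge2).$$

*Step 1: a narrow jet.* Let $f=\prod f_i(x_i)$ and $g=\prod g_i(x_i)$ be products of smooth, compactly supported probability densities. Suppose that for each $i$, either $f_i=g_i$ or $\operatorname{supp}f_i$ lies to the left of $\operatorname{supp}g_i$. Then
$$X[f,g]_i=\prod_{l<i}g_l\ \prod_{l>i}f_l\ \int_{-\infty}^{x_i}(f_i-g_i)$$
defines a test field with nonnegative components and divergence $f-g$.

Fix a probability density $\rho\in\mathcal D(-\frac14,\frac14)$. For $0<r\le1$, let
$$f^0=\rho(x_1)\prod_{i\ge2}\rho(x_i+\tfrac12),\qquad f^1=\rho(x_1)\prod_{i\ge2}r^{-1}\rho(x_i/r),$$
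$$f^2=f^1(\cdot-3e_1),\qquad f^3=\rho(x_1-3)\prod_{i\ge2}\rho(x_i-\tfrac12).$$
Set $w^r=X[f^0,f^1]+X[f^1,f^2]+X[f^2,f^3]$. This field is nonnegative and supported in $Q_4$. Its divergence $f^0-f^3$ does not depend on $r$. Only the middle summand meets the support of $\hat\mu$, and it is supported in $\{|x'|\le r\}$. Hence
$$\|w^r\|_{\mathbf H^2}\le cr^{-n},\qquad(\hat\mu,w^r)\le M(r).$$

Let $\delta=w^1$, $h=y(\beta_t)-y_0$ and $\gamma=t\delta-h$. Then $\gamma\ge0$ on $Q_4$. If $tr^{-n}$ is small, we may insert $k=t(\delta-w^r)$ in (4.2). This gives
$$(\hat\mu,\gamma)\le tM(r)+c\,tr^{-n}\|h\|_{\mathcal W}. \tag{5.6}$$

*Step 2: a flux inequality.* Since $\operatorname{div}\gamma=t(f^0-f^3)$ and $\gamma\ge0$ on $Q_4$,
$$t=-\int\nabla\Theta\cdot\gamma\le\sum_i\int(\partial_i\Theta)^-\gamma_i .$$
Let $0<R\le\frac12$. An affine function of $x'$ has the same mean on $\{|x'|<R\}$ and on $\{R<|x'|<2R\}$, and the second set is at least as large as the first. The Poincaré inequality and scaling therefore give, for nonnegative $g\in H^2$,
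$$\int_{|x'|<R}g\,dx'\le\int_{R<|x'|<2R}g\,dx'+cR^n\|D^2g\|_{L^2(|x'|<2R)} .$$
We apply this to $\gamma_1(x_1,\cdot)$, noting that $\partial_1\Theta$ does not depend on $x'$ for $|x'|\le1$. If $M(R)\le1$, we obtain
$$M(R)\,t\le2(\hat\mu,\gamma)+cM(R)R^n\big(\|h\|_{\mathcal W}+t\big). \tag{5.7}$$

*Step 3: choice of scales.* Suppose that $R$ is small, $0<M(R)\le1$ and $M(R/2)\le M(R)/4$. Take $r=R/2$ and $t=M(R)R^{2n}$, so that $tr^{-n}$ is small. Then (5.6) and (5.7) give $t\le cR^n(\|h\|_{\mathcal W}+t)$, and hence
$$\|h\|_{\mathcal W}\ge c\,tR^{-n}=c\sqrt{M(R)\,t}. \tag{5.8}$$

For (a), choose $M(R)=R^2$. Then $\mu$ is smooth, $t=R^{d+5}$, and (5.8) is the assertion.

For (b), choose $0<R_{j+1}<R_j/2$ so small that $t_j=4^{-j}R_j^{2n}$ satisfies $\omega(t_j)\le2^{-j}/j$. Let $M$ interpolate the values $M(R_j)=4^{-j}$ and $M(R_j/2)=4^{-j-1}$ linearly, with $M(0)=0$ and $M$ constant beyond $R_1$. Then (5.8) gives $\|h\|_{\mathcal W}\ge c\,j\,\omega(t_j)\sqrt{t_j}$. □

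**Remark 5.4.** One restricted case is not settled. For $|I|=d$, constant reference bounds, smooth directions and $C^\infty$ targets, the best exponent lies in $[1/2,\,5/8]$ if $d=3$ and in $[1/2,\,9/14]$ if $d=2$. Its exact value is not determined here.
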